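# Beyond Contiguous Blocks: How Much Can Lottery Disclosure Raise Welfare in School Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A school district that breaks ties by lottery can hide a student's number, reveal it, or announce an interval that contains it. Naghizadeh and Wang compare these policies when $n$ students each apply to one of $n$ schools, and show that revealing the lottery multiplies social welfare by at most $O(\log^2 n)$. We ask how much is lost by confining disclosure to intervals. Measuring each policy by its welfare relative to the hidden lottery, we find three regimes. Intervals gain at most a polylogarithmic factor. Partitions of the lottery numbers into non-contiguous blocks can gain $\exp(\Omega(\sqrt{\log n}))$, and no policy that tells students only about their own numbers gains more than $\exp(O(\sqrt{\log n\log\log n}))$. If signals may be correlated across students, the largest gain is $n^{1/4}$ up to logarithmic factors. The upper bounds hold for the best equilibrium and the lower bounds for the worst. The large gains come from a cascade: information draws some students away from a congested school, which can then draw other students away from another.

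## 1 Introduction

When students can apply to only a few schools, what they know about the lottery determines where they apply. New York City now shows families their lottery numbers, and any district that runs a lottery must decide how much to disclose.

Naghizadeh and Wang [9] study this decision in a model with heterogeneous preferences and one application per student. Their most general policy cuts the lottery numbers into ordered, contiguous blocks and tells each student her block. They prove that revealing the lottery can divide social welfare by $\Theta(\sqrt n)$ but can multiply it by only $O(\log^2 n)$. The largest multiplicative gain they exhibit is $2-1/n$. This might suggest that hiding the lottery is nearly optimal for welfare in every economy.

Nothing forces the blocks to be contiguous, however. A district could announce the last digit of a number as easily as the first. It could also randomize its messages, or tell one student what it has told another. We therefore ask: **how much can any disclosure about the lottery raise welfare, and how much of that gain requires giving up contiguity?** We answer this for policies that use no information about students' realized preferences.

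- For contiguous blocks, the gain over the hidden lottery is $O(\log^2 n)$ (Proposition 1). This extends the bound of [9] and serves as our baseline.
- For arbitrary blocks, the largest gain is $\exp((\log n)^{1/2+o(1)})$. The same is true of randomized signals that are independent across lottery numbers (Theorem 1).
- For correlated signals, the largest gain is $n^{1/4}$ up to logarithmic factors (Theorem 2).

Our analysis treats congestion under the hidden lottery as a system of prices. These prices show that the *average* student's expected utility can at most double under any policy. A large gain must therefore be concentrated on few students, and each time it passes from one group to the next, the receiving group must be much smaller. Both new rates measure how far this process can go with $n$ students.

The results have two implications for policy.

- Percentile bands cannot be justified as approximately optimal without assumptions on preferences. In some economies every choice of bands loses more than any power of $\log n$ (Corollary 1).
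- The hidden lottery keeps an $n^{o(1)}$ guarantee, for each student type separately, against every policy that tells students only about their own numbers. Polynomial gains require telling students something about what others know.

## 2 Related work

**Disclosure in school choice.** The closest work is [9], whose model we use. Our Lemma 1 is a weighted form of their flow comparison [9, Lemma 4]. Our constructions build on their idea of rare, selective students who are blocked by numerous flexible ones. Huang and Zhang [6] show benefits of revealing the lottery when all students rank schools alike. Sato and Shirakawa [11] design information to implement a target equilibrium in a different admissions model. Noda [10] and Artemov and Pan [2] find that coarse disclosure can help when students must acquire information about their own preferences. Our students already know their preferences. We know of no earlier worst-case bounds for non-contiguous or correlated disclosure of a school choice lottery.

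**Information design.** Our correlated policies are information structures in the sense of Bergemann and Morris [3]. Dworczak and Martini [4] give conditions under which monotone partitions are optimal when payoffs depend on a posterior mean. Nachbar and Xu [8] bound welfare ratios between classes of signaling schemes by the price of anarchy of the complete-information games. Their baseline is full information, whereas ours is the hidden lottery.

**Prices in matching markets.** Reading admission probabilities as prices is an idea from the work on pseudo-markets [7] and on the Boston mechanism [1]. With unit-sum valuations, random serial dictatorship approximates optimal welfare within $\Theta(\sqrt n)$ [5].

## 3 Problem formulation

There are $n\ge2$ students and $n$ schools with one seat each. Each student independently draws one of finitely many private types. Type $t$ has prior $p_t>0$ and valuations $v_{tj}>0$ with $\sum_j v_{tj}=1$. Being unmatched is worth zero. The priors and valuations form an *economy*, which is common knowledge.

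Lottery numbers $1,\dots,n$ are assigned uniformly at random. Each student applies to one school, and each school admits its applicant with the smallest number. A school is *free* for number $r$ if it is not matched to a smaller number.

An *information policy* is a publicly known distribution over finitely many signal profiles $(s_1,\dots,s_n)$, drawn independently of the types. The holder of number $r$ observes only her type and $s_r$. We consider four nested classes.

- **Ordered partitions (P).** The signal is the block containing $r$ in a fixed partition of $[n]$ into intervals. These are the policies of [9]. They include the hidden lottery (H) and the revealed lottery.
- **Unordered partitions (U).** The blocks may be arbitrary sets.
- **Independent signals (I).** The signals $s_1,\dots,s_n$ are independent.
- **Correlated signals (C).** The distribution is arbitrary.

### 3.1 Equilibrium strategies

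Let $\pi_{tsj}$ be the probability that type $t$ applies to school $j$ after signal $s$. The *flow* to $j$ under $s$ is $q_{sj}=\sum_t p_t\pi_{tsj}$. With $r$ uniform on $[n]$, the admission probability is
$$\alpha_{sj}=\mathbb E\Big[\prod_{i<r}(1-q_{s_ij})\,\Big|\,s_r=s\Big].$$
The profile $\pi$ is a (symmetric Bayesian Nash) *equilibrium* if $\pi_{tsj}>0$ only when $j$ maximizes $v_{tj}\alpha_{sj}$. Equilibria exist by Kakutani's theorem.

### 3.2 Matching outcomes under information policies

Social welfare $\mathrm{SW}$ is the expected total valuation of matched students. All equilibria of the hidden lottery have the same flows and the same welfare $\mathrm{SW}^{(\mathrm H)}$ [9, Theorem 1 and its proof]. For a class $\mathrm X$ of policies, define
$$\mathrm{SW}^*_{\mathrm X/\mathrm H}=\sup\ \mathrm{SW}/\mathrm{SW}^{(\mathrm H)},$$
where the supremum is over economies of size $n$, policies in $\mathrm X$, and their equilibria. The *gain* $g_t$ of type $t$ is its expected utility under the policy divided by its expected utility under the hidden lottery.

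We study only welfare. For the match rate, the revealed lottery already attains the largest possible ratio, which is $n$ [9, Theorem 2].

### 3.3 Illustrative example

**Example 1.** Let $n=3$, with the following types.

| | school 1 | school 2 | school 3 | prior |
|---|---|---|---|---|
| type 1 | 0.98 | 0.01 | 0.01 | 0.5 |
| type 2 | 0.36 | 0.32 | 0.32 | 0.5 |

The best ordered partition has welfare $1.2275$, as does the hidden lottery. The partition $\{1,3\},\{2\}$ has an equilibrium with welfare $1.2575$. In it, type 1 always applies to school 1. Type 2 applies to school 2 in block $\{1,3\}$ and to school 3 in block $\{2\}$. Appendix B gives the calculations.

Pooling the best number with the worst keeps type 2 away from school 1, while the two signals still spread her applications. The same partition also has an equilibrium with welfare $1.2275$. Welfare can thus depend on equilibrium selection once contiguity is dropped, so we prove our lower bounds for all equilibria.

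## 4 Theoretical results

Throughout, $\Lambda=\sum_{r=1}^n 1/r\le1+\ln n$.

### 4.1 Ordered partitions

**Proposition 1.** *In every equilibrium of every ordered partition, $g_t\le 3+2\ln^2 n$ for all $t$. Hence $\mathrm{SW}^*_{\mathrm P/\mathrm H}=O(\log^2 n)$.*

The proof is in Appendix C.1. Call a school a bargain if it is much easier to enter than under the hidden lottery. With ordered blocks, the set of bargains can only shrink from one block to the next, and students use it up at a geometric rate.

### 4.2 Unordered partitions and independent signals

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$,*
$$e^{c\sqrt{\ln n}}\ \le\ \mathrm{SW}^*_{\mathrm U/\mathrm H}\ \le\ \mathrm{SW}^*_{\mathrm I/\mathrm H}\ \le\ (2\Lambda)^3e^{\sqrt{2\ln n\cdot\ln(2\Lambda)}}.$$
*The upper bound also holds for every $g_t$. The lower bound holds in every equilibrium of a suitable economy and partition.*

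The proof is in Appendices C.2 and C.3. For the lower bound, we interleave $K$ blocks according to an error-correcting code. We also create $K$ classes of schools that fill on slightly different schedules, so that block $k$ finds class $k$ easier to enter than any other class by a constant factor.

We then stack copies of these classes into a ladder. Each school above the bottom level has *residents*, who congest it under the hidden lottery and are indifferent there between it and the level below. Under the partition, they find something better in every block except one. Their school is then almost uncongested, so it can attract the residents of the next level.

Each level multiplies the gain by a constant and divides the number of schools by $K^2$. A ladder with $\Theta(\log K)$ levels therefore fits when $\log^2K$ is a small multiple of $\log n$. The upper bound shows that a similar loss in population is unavoidable.

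### 4.3 Correlated signals

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$,*
$$c\,\frac{n^{1/4}}{\ln^{3/4}n}\ \le\ \mathrm{SW}^*_{\mathrm C/\mathrm H}\ \le\ 10\,(n\Lambda)^{1/4}.$$
*The lower bound holds in every equilibrium of a suitable economy and policy. Moreover, every equilibrium of every policy satisfies*
$$\mathrm{SW}\le 8\,(n\Lambda)^{1/4}\big(\mathrm{SW}^{(\mathrm H)}\big)^{3/4}.\tag{1}$$

The proof is in Appendices C.4 and C.5. In the construction, the district reveals most lottery numbers in an early range and withholds a random few. In equilibrium, each withheld number leaves a particular congested school free. Later students are each tipped off about one such school, so a school's own residents rarely learn that it is free. Two levels of this kind give a polynomial gain.

Inequality (1) remains true if students under the policy may submit lists of any length, with $\mathrm{SW}^{(\mathrm H)}$ still referring to one application.

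The exponent $1/4$ reflects a limit on information rather than on feasible allocations. Take $k=\lfloor\sqrt n\rfloor$ schools, each wanted exclusively by its own type of prior $1/n$, and let everyone else value these $k$ schools equally. Then $\mathrm{SW}^{(\mathrm H)}=O(1)$, while a planner who observes types obtains $\Omega(\sqrt n)$.

Dividing each lower bound by the upper bound for the smaller class separates the classes within a single economy.

**Corollary 1.** *For all sufficiently large $n$:*

*(a) In some economy, the worst equilibrium of an unordered partition has $e^{\Omega(\sqrt{\log n})}$ times the welfare of the best equilibrium of any ordered partition.*

*(b) In some economy, the worst equilibrium of a correlated policy has $n^{1/4-o(1)}$ times the welfare of the best equilibrium of any policy with independent signals.*

## 5 Conclusion and discussion

The value of disclosing a lottery depends sharply on the form that disclosure may take. It is polylogarithmic for intervals, $\exp((\log n)^{1/2+o(1)})$ for arbitrary information about one's own number, and $n^{1/4+o(1)}$ for correlated information.

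These are worst-case statements. Our policies are tailored to the economy, the constants are poor, and Theorem 1 uses valuations with exponentially large ratios. The constructions show which guarantees are possible, and are not proposals for practice.

**Open problems.** A factor $\sqrt{\log\log n}$ remains in the exponent of Theorem 1, and a factor $\log n$ in Theorem 2. It would also be useful to find conditions on preferences under which intervals are within a constant factor of optimal.

## References

[1] A. Abdulkadiroğlu, Y.-K. Che, and Y. Yasuda. Resolving conflicting preferences in school choice: The "Boston mechanism" reconsidered. *American Economic Review*, 2011.

[2] G. Artemov and S. Pan. Priority transparency, admission chances, and information acquisition in school choice. arXiv:2608.20698, 2026.

[3] D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.

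[4] P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 2019.

[5] A. Filos-Ratsikas, S. K. S. Frederiksen, and J. Zhang. Social welfare in one-sided matchings: Random priority and beyond. *SAGT*, 2014.

[6] Huang and Zhang, 2025. Cited as described in [9], reference 23 there.

[7] A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy*, 1979.

[8] J. Nachbar and H. Xu. The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903, 2020.

[9] P. Naghizadeh and J. Wang. The double-edged sword of information: Revealed versus hidden lotteries in school choice. arXiv:2609.34074, 2026.

[10] S. Noda. Strategic experimentation with random serial dictatorship. *Games and Economic Behavior*, 2022.

[11] Sato and Shirakawa, 2025. Cited as described in [9], reference 39 there.

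## Appendix A. Notation and preliminaries

### A.1 Hidden lottery

Fix a hidden equilibrium $\pi^{(\mathrm H)}$ with utilities $u_t$. The *load* $x_j$ of school $j$ is its expected number of applicants. Its *price* $z_j$ is the reciprocal of its admission probability, so
$$z_j=f(x_j),\qquad f(x)=\frac{n}{\sum_{r=0}^{n-1}(1-x/n)^r}.$$
The function $f$ is a continuous increasing bijection from $[0,n]$ to $[1,n]$, and $x\le f(x)\le1+x$. The lower bound comes from summing the geometric series. The upper bound, noted in [9], is Jensen's inequality applied to $1/f(x)=\mathbb E[1/(1+N)]$ with $N\sim\mathrm{Binom}(n-1,x/n)$. Hence
$$\sum_j z_j\le2n,\qquad x_j\ge z_j/2\ \text{ whenever }z_j\ge2.\tag{2}$$
The equilibrium condition reads
$$v_{tj}\le u_tz_j,\quad\text{with equality if }\pi^{(\mathrm H)}_{tj}>0.\tag{3}$$
Summing (3) over $j$ gives $u_t\ge1/(2n)$, so $\mathrm{SW}^{(\mathrm H)}=n\sum_tp_tu_t\ge1/2$.

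### A.2 Connection between a policy and the hidden lottery

Fix an equilibrium of any policy. Let $\mu_s$ be the probability that a random student receives signal $s$, and write $\mathbb E_s$ for expectation under $\mu$. Let $a_j(r)$ be the probability that $j$ is free for number $r$. Define
$$\rho_{sj}=z_j\alpha_{sj},\qquad \bar a_j=\frac1n\sum_ra_j(r),\qquad h_j=z_j\bar a_j=\mathbb E_s\,\rho_{sj}.$$
Both $\rho_{sj}$ and $h_j$ are at most $z_j\le n$. By (3),
$$g_t\le\mathbb E_s\max_j\rho_{sj}.\tag{4}$$
The probability that $j$ is matched to a student with signal $s$ is $y_{sj}=n\mu_sq_{sj}\alpha_{sj}$. Thus $\sum_sy_{sj}\le1$.

**Lemma 1.** *For any signal $s$ and $c\ge0$, let $J_s(c)=\{j:\rho_{sj}>c\}$. Then*
$$\mu_s\sum_{j\in J_s(c)}x_j\rho_{sj}\le\sum_{j\in J_s(c)}z_jy_{sj}.$$

*Proof.* Write $J=J_s(c)$. It suffices to show, for each type $t$, that
$$\sum_{j\in J}\pi^{(\mathrm H)}_{tj}\rho_{sj}\le\sum_{j\in J}\pi_{tsj}\rho_{sj},$$
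since we can then multiply by $n\mu_sp_t$ and sum over $t$.

Suppose the left side is positive. Let $i\in J$ maximize $\rho_{si}$ subject to $\pi^{(\mathrm H)}_{ti}>0$. If $\pi_{tsj}>0$, then by (3),
$$u_t\rho_{sj}\ge v_{tj}\alpha_{sj}\ge v_{ti}\alpha_{si}=u_t\rho_{si}.$$
So every such $j$ lies in $J$, and the right side is at least $\rho_{si}$. The left side is at most $\rho_{si}$. ∎

### A.3 Conventions for constructing economies

We specify a type by its *mass* $np_t$ and by nonnegative *weights*, which are normalized to give its valuations. The *score* of a school is its weight times its admission probability. Students apply to schools of maximum score. Any single type contributes at most 1 to welfare, because its valuations sum to 1.

Unlisted weights are zero. To make valuations positive we replace them by a small $\varepsilon>0$. This changes the normalizations by an arbitrarily small amount, which we suppress.

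**Lemma 2.** *Suppose every type has a positive weight on some school, and no school has positive weight for all types. Fix a policy. For small enough $\varepsilon$, in no equilibrium does a type apply to a school of weight $\varepsilon$.*

*Proof.* Let $\kappa$ be the smallest positive probability of a signal profile, and let $p_{\min}$ be the smallest prior. We induct on the smallest number $r(s)$ that can receive signal $s$.

Take a profile of positive probability in which $r(s)$ receives $s$. Given $s$, this profile and this number have posterior probability at least $\kappa/n$. By induction, all flows at earlier numbers in this profile are at most $1-p_{\min}$. Hence $\alpha_{sj}\ge\kappa p_{\min}^n/n$ for every $j$. This bound does not depend on $\varepsilon$, so for small $\varepsilon$ every type has a school of score greater than $\varepsilon$. ∎

Both constructions below satisfy these hypotheses, and both take $n$ sufficiently large.

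## Appendix B. Derivations for Example 1

Type 1 prefers school 1 whenever its admission probability is at least $1/4$. Type 2 prefers school $j\in\{2,3\}$ to school 1 exactly when $\alpha_{sj}/\alpha_{s1}>9/8$.

Suppose type 1 always applies to school 1 and type 2 always mixes equally between schools 2 and 3. The vectors $a(1),a(2),a(3)$ are $(1,1,1)$, $(\frac12,\frac34,\frac34)$ and $(\frac14,\frac9{16},\frac9{16})$. In every possible block other than $\{1\}$, the ratio above is at least $7/6$. So this profile is an equilibrium of the hidden lottery, of $\{1,2\},\{3\}$, and of $\{1,3\},\{2\}$. Its welfare is $0.98\cdot\frac78+0.64\cdot\frac{37}{64}=1.2275$.

For the first two of these partitions, all equilibria have this welfare. The flows in the first block are unique [9, proof of Theorem 1], and the last student's tie-breaking does not affect welfare.

In the other ordered partitions, number 1 is revealed and takes school 1. Welfare is then at most $0.67+2\cdot0.165=1$.

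For the pure profile in Example 1, the admission probabilities are $(\frac58,\frac34,\frac34)$ in block $\{1,3\}$ and $(\frac12,\frac12,1)$ in block $\{2\}$. It is therefore an equilibrium, with welfare $0.98\cdot\frac78+0.32(\frac34+\frac12)=1.2575$.

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Fix $c\in[2,n]$. Since the blocks are ordered, the sets $J_{s_r}(c)$ shrink as $r$ grows. Let $F(r)$ be the total price of $J_{s_r}(c)$, and let $S(r)=\sum_{i\ge r}F(i)$.

By (2), $x_j\rho_{sj}\ge cz_j/2$ for $j\in J_s(c)$. Summing Lemma 1 over the block of $r$ and all later blocks gives
$$\frac{c}{2n}S(r)\le F(r).$$
Hence $S(1)\le4n^2/c$ and $S(r+1)\le(1-\frac c{2n})S(r)$. If $J_{s_r}(c)$ is nonempty then $S(r)>c$, which forces $r\le1+\frac{4n}c\ln\frac{2n}c$. By (4),
$$g_t\le2+\int_2^n\Big(\frac1n+\frac4c\ln\frac{2n}c\Big)dc\le3+2\ln^2n.\qquad∎$$

### C.2 Proof of the upper bound in Theorem 1

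With independent signals, $\alpha_{sj}=\mathbb E[a_j(r)\mid s_r=s]$. Since $a_j$ is nonincreasing, $a_j(r)\le\bar a_j\,n/r$. Setting $w_s=\mathbb E[n/r\mid s_r=s]$, we obtain
$$\rho_{sj}\le h_jw_s,\qquad\mathbb E_s\,w_s=\Lambda.\tag{5}$$

For $c\ge2$, let $Z(c)$ be the total price of the schools with $h_j>c$. By (5), $J_s(cw_s)$ contains only such schools. Summing Lemma 1 over $s$ gives
$$\sum_jx_j\,\mathbb E_s\big[\rho_{sj}\mathbf 1\{\rho_{sj}>cw_s\}\big]\le Z(c).$$
The expectation is at least $h_j-c\Lambda$. Keeping only the schools with $h_j>2c\Lambda$ and using (2), we get
$$Z(2c\Lambda)\le\frac2c\,Z(c).$$

Let $c_i=2(2\Lambda)^i$. Then $Z(c_{i+1})\le(2\Lambda)^{-i}Z(c_i)$, and so $Z(c_k)\le2n(2\Lambda)^{-k(k-1)/2}$. For $k=1+\lceil\sqrt{2\ln n/\ln(2\Lambda)}\rceil$, this is at most 2. Any school counted in $Z(c_k)$ has price greater than 2, so there is none.

By (4) and (5), $g_t\le c_k\Lambda=(2\Lambda)^{k+1}$, which is at most the stated bound. The welfare ratio is a weighted average of the $g_t$. ∎

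### C.3 Proof of the lower bound in Theorem 1

Set $\lambda=0.99$, $\eta=10^{-4}$, $m=\lfloor c_0\sqrt{\ln n}\rfloor$ and $K=\lfloor e^{m/64}\rfloor$. The constant $c_0>0$ is chosen below.

**The code.** Choose $A_1,\dots,A_K\subseteq[m]$ with $|A_k\setminus A_l|\ge m/8$ for all $k\ne l$. Such sets exist: for uniformly random sets, each ordered pair fails with probability at most $e^{-m/32}$ by Hoeffding's inequality. Define the nonincreasing *schedules*
$$\tau_k(i)=\begin{cases}\lambda^{i-1}&i\in A_k,\\ \lambda^i&i\in[m]\setminus A_k.\end{cases}$$

**The partition.** Let $b$ be the largest multiple of $100^m$ not exceeding $n/(200K)$, so that $b\ge n/(400K)$. The integers $b_i=b\lambda^{m-i}$, $i\in[m]$, sum to at most $n/(2K)$.

Number $k\le K$ belongs to block $\mathcal P_k$. The numbers after $K$ are laid out as window 1, segment 1, ..., window $m$, segment $m$.

- A window consists of $\lfloor\sqrt n\rfloor$ singleton blocks.
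- Segment $i$ consists of $b_i$ numbers of $\mathcal P_k$ for each $k$ with $i\in A_k$, in any order.

The remaining numbers form one last block. Let $t_i$ be the number just before window $i$.

Define
$$N_{kl}=\sum_{i\in A_k}b_i\tau_l(i)=b\lambda^{m-1}\big(|A_k|-(1-\lambda)|A_k\setminus A_l|\big).$$
Since $|A_k\setminus A_l|\ge|A_k|/8$ for $l\ne k$,
$$N_{kk}\ge b\lambda^m\ge1/\eta,\qquad N_{kl}\le(1-12\eta)N_{kk}\quad(l\ne k).\tag{6}$$

**The schools.** Let $\zeta_\ell=(1+\eta)^\ell$, and let $D=O(m)$ be the largest integer with $\zeta_D\le\eta K$. The *ladder* has levels $\ell=0,\dots,D$. Level $\ell$ contains $M_\ell=K^{2(D-\ell+1)}$ schools of each class $k\in[K]$. The ladder has $e^{O(m^2)}$ schools, and we choose $c_0$ so that this is at most $n^{1/4}$.

There are also $m$ *decoys* and one *filler* school. The remaining schools, at least $n/2$ of them, are *spare*.

**The types.**

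- Each school at level $\ell\ge1$ has a *resident* type, with weight $1+\eta$ on that school and weight 1 on every school at level $\ell-1$. Its mass is $f^{-1}(\zeta_\ell)$, reduced by $\eta/K$ if $\ell=D$.
- Level $D$ is split into $K^2$ groups, each with one school of every class. Each group has a *beneficiary* type of mass $\eta$, with weight 1 on its $K$ schools.
- For $i\in[m]$, *trimmer* $i$ has prior $p=\eta/(2m)$. She has weight 1 on each spare school, $1/\tau_k(i)$ on each ladder school of class $k$, and $n^2(1-p)^{-t_i}$ on decoy $i$.
- A *filler* type has the remaining mass and values only the filler school.

Each resident type has mass at most $\eta K$. The residents of level $\ell+1$ therefore have total mass at most $\eta K^2M_{\ell+1}=\eta M_\ell$.

**Step 1: The hidden lottery.** Let residents apply to their own schools, beneficiaries uniformly within their groups, trimmers to their decoys, and the filler to her school. Then level $\ell$ has price $\zeta_\ell$. Residents and beneficiaries are indifferent among the schools they value. A trimmer's decoy has score at least $n$, which exceeds all her other weights. So this is an equilibrium.

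The trimmers and the filler contribute at most $m+1$ to welfare. The beneficiaries contribute $\eta K/\zeta_D\le2$. A resident of level $\ell$ has utility at most $1/(KM_{\ell-1})$, so residents contribute at most $D\eta/K\le1$. Thus
$$\mathrm{SW}^{(\mathrm H)}\le m+4.\tag{7}$$

For the remaining steps, fix any equilibrium of the partition.

**Step 2: Schools fill at least as fast as scheduled.** Only trimmer $i$ values decoy $i$. In a block containing a number at most $t_i$, that decoy has admission probability at least $(1-p)^{t_i}/n$, and hence score at least $n$. So trimmer $i$ applies to it in every $\mathcal P_k$ and in all windows before window $i$.

Within window $i$, call a school *tempting* if its score for trimmer $i$ exceeds 1. Scores do not increase along the window. They start at no more than $n^2$, since the decoy has received flow $p$ at each of the first $t_i$ numbers. A school can therefore receive total flow at most $2\ln n+1$ in this window while it is tempting.

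Only ladder schools and decoy $i$ can be tempting. While any school is tempting, trimmer $i$ sends flow $p$ per number to tempting schools. This lasts for at most $(n^{1/4}+1)(2\ln n+1)/p<\lfloor\sqrt n\rfloor$ numbers. Hence every ladder school $j$ of class $k$ satisfies
$$a_j(r)\le\tau_k(i)\qquad\text{for $r$ in segment }i.\tag{8}$$

**Step 3: Lightly used schools stay on schedule.** Call a ladder school *good* if the total flow it receives from residents and beneficiaries, summed over numbers before the last block, is at most $2\eta$. We claim that a good school $j$ of class $k$ satisfies
$$a_j(r)\ge(1-4\eta)\tau_k(i)\qquad\text{for $r$ in segment }i.\tag{9}$$
This is immediate if no trimmer sends flow to $j$ before $r$. Otherwise let $r'<r$ be the last number at which one does. By Step 2, $r'$ lies in a window and this trimmer has index $i'\le i$.

Spare schools receive total flow at most $\eta n/2$, so one of them is free with probability at least $1-\eta$ at every number. The trimmer's choice of $j$ thus implies
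$$a_j(r')\ge(1-\eta)\tau_k(i')\ge(1-\eta)\tau_k(i).$$
The total flow to $j$ at numbers $r',\dots,r-1$ is at most $\eta/2+2\eta$. This proves (9).

**Step 4: Good schools exist at every level.** We prove two statements by induction on $\ell$.

(a) Each school at level $\ell$ receives total flow at most $\eta$ from its own resident before the last block.

(b) Level $\ell$ has a good school of each class. If $\ell=D$, all its schools are good.

Statement (a) holds at level 0, which has no residents. At any level, (a) implies (b). For $\ell<D$, the residents of level $\ell+1$ have total mass at most $\eta M_\ell$, so they send at most $\eta$ to one of the $M_\ell$ schools of each class. For $\ell=D$, the only other applicants to a school are beneficiaries of mass $\eta$.

Now assume (b) at level $\ell-1$. Consider the resident of a school of class $l$ at level $\ell$, in a block $\mathcal P_k$ with $k\ne l$. Multiply her scores by $|\mathcal P_k|$. By (8) and (6), her own school scores at most
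$$(1+\eta)(1+N_{kl})\le(1+\eta)(1-11\eta)N_{kk}<(1-4\eta)N_{kk},$$
where the added 1 accounts for number $k$. By (9), a good school of class $k$ at level $\ell-1$ scores at least $(1-4\eta)N_{kk}$.

Before the last block, she can therefore apply to her own school only in $\mathcal P_l$ and in the windows. Her total flow to it is at most
$$\frac{\eta K}n\Big(1+\frac n{2K}+m\sqrt n\Big)\le\eta.$$
This proves (a) at level $\ell$.

**Step 5: Welfare.** In block $\mathcal P_k$, a beneficiary can apply to her school of class $k$, which is good and has valuation $1/K$. Beneficiaries have total prior $\eta K^2/n$. By (9) and (6),
$$\mathrm{SW}\ge\frac{\eta K^2}n\sum_{k=1}^K\frac{(1-4\eta)N_{kk}}K\ge\frac{\eta K\lambda^m}{800}\ge\frac{\eta\,e^{m/200}}{800}.$$
The last step uses $1/64+\ln0.99>1/200$. With (7), the welfare ratio is $e^{\Omega(m)}=e^{\Omega(\sqrt{\ln n})}$. ∎

### C.4 Proof of the upper bound in Theorem 2

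We use only two properties of the equilibrium. Both hold for lists of any length.

(i) The set of schools free for number $r$ is independent of the type of its holder.

(ii) Type $t$ has expected utility at least $v_{tj}\bar a_j$ for every $j$, since she can always list $j$ first.

Let $\varphi_{rj}$ be the probability that $j$ is matched to number $r$. In that event $j$ is free for numbers $1,\dots,r$. Hence
$$\sum_r\varphi_{rj}\le1,\qquad\sum_r\frac rn\,\varphi_{rj}\le\bar a_j.\tag{10}$$
By (ii) and (3), $g_t\ge h_j$ whenever $\pi^{(\mathrm H)}_{tj}>0$. Therefore
$$\sum_jx_jh_j^{d}\le n\sum_tp_tg_t^{d}\qquad(d=1,2).\tag{11}$$

**Step 1: Moments of the gain.** Take a random student, with number $r$ and type $t$. Let $X=v_{tj}/u_t$ if she is matched to $j$, and $X=0$ if she is unmatched. Then $g_t=\mathbb E[X\mid t]$, and by (3), $X\le z_j$ when she is matched to $j$.

By (10) and (2), $\sum_tp_tg_t\le\frac1n\sum_jz_j\le2$. Using $z_j\le1+x_j$ and (11),
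$$\sum_jz_jh_j\le\sum_jh_j+\sum_jx_jh_j\le4n.$$
The second part of (10) now gives
$$\mathbb E\Big[X^2\,\frac rn\Big]\le\frac1n\sum_jz_j^2\bar a_j\le4.$$
Since $\mathbb E[n/r]=\Lambda$, Cauchy–Schwarz gives $g_t^2\le\Lambda\,\mathbb E[X^2r/n\mid t]$. Thus $\sum_tp_tg_t^2\le4\Lambda$.

Apply (11) and (2) to the schools with $z_j\ge2$, and use $z_jh_j^2\le8$ for the others. This yields
$$\sum_jz_jh_j^2\le8n\Lambda+8n\le16n\Lambda.\tag{12}$$

**Step 2: Decomposing welfare.** Fix $\gamma>0$. A match of type $t$ with number $r$ to school $j$ falls into at least one of three cases.

- *Case 1: $v_{tj}\le\gamma u_t\sqrt{n/r}$.* These matches contribute at most $\gamma\sum_tp_tu_t\sum_r\sqrt{n/r}\le2\gamma\,\mathrm{SW}^{(\mathrm H)}$.

- *Case 2: $\bar a_j\le\gamma u_t$.* By (i), school $j$ is matched to type $t$ with probability at most $np_t\bar a_j$. Since valuations sum to 1, these matches contribute at most $\gamma\,\mathrm{SW}^{(\mathrm H)}$.

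- *Case 3: neither inequality holds.* By (3), $v_{tj}\le u_tz_j<h_j/\gamma$ and $z_j>\gamma\sqrt{n/r}$. Hence $v_{tj}\le\gamma^{-3}h_jz_j^2\,r/n$. By (10) and (12), these matches contribute at most
$$\gamma^{-3}\sum_jh_jz_j^2\bar a_j=\gamma^{-3}\sum_jz_jh_j^2\le16n\Lambda/\gamma^3.$$

Thus $\mathrm{SW}\le3\gamma\,\mathrm{SW}^{(\mathrm H)}+16n\Lambda/\gamma^3$. Choosing $\gamma^4=16n\Lambda/\mathrm{SW}^{(\mathrm H)}$ gives (1). Since $\mathrm{SW}^{(\mathrm H)}\ge1/2$, the welfare ratio is at most $8(2n\Lambda)^{1/4}\le10(n\Lambda)^{1/4}$. ∎

### C.5 Proof of the lower bound in Theorem 2

Set $Q=\lceil\ln n\rceil$, $G=\lfloor(n/Q^3)^{1/4}/10\rfloor$, $m=8G^3$ and $T=\lceil n/G\rceil$.

**The economy.** There are $m$ *lower* schools $j\in[m]$, each with a decoy $d_j$. There are $G$ *upper* schools, each with a companion school called its *lure*. There is one *prize* school. The remaining schools, at least $n/2$ of them, are spare.

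| Type | Mass | Weights |
|---|---|---|
| lower resident $j\in[m]$ | $f^{-1}(G/8)+f^{-1}(QG)$ | $G/8$ on $j$; $QG$ on $d_j$; 1 on each spare school |
| upper resident $k\in[G]$ | $f^{-1}(G/32)-1+f^{-1}(G/2)$ | $G/32$ on upper school $k$; $G/2$ on its lure; $G/8$ on each lower school |
| beneficiary $k\in[G]$ | 1 | 1 on upper school $k$ |
| sweeper | the rest | $n^3$ on the prize; $2-j/m$ on each $d_j$ |

An upper resident type has mass at most $17G/32$. Let $p$ be the prior of one lower resident type, so that $QG\le np\le(Q+\frac18)G$. Let $\delta$ be the total prior of the non-sweepers, and let $n_0=1+2m+T$. Then $\delta\ge1/n$, and
$$mp\le\delta\le\frac{17QG^4}n\le\frac1{500Q^2},\qquad pT\ge Q,\qquad p(T+1)\le2Q,\qquad n_0\le\frac{1.1\,n}G.$$

**The policy.** Arrange the lower schools in $8G^2$ rows of $G$ schools. Form a set $\omega$ by choosing one school from each row, uniformly and independently.

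- Number 1 is told $\omega$.
- Numbers $2,\dots,m+1$ receive a null signal $\bot$.
- For $j\in[m]$, number $m+1+j$ is told her number if $j\notin\omega$, and receives $\bot$ otherwise.
- The next $T$ numbers are told $\omega$, by the same signal as number 1.
- Each number after $n_0$ receives a *tip*: a uniformly random element of $\omega$, drawn independently given $\omega$.

**Step 1: The hidden lottery.** Let the sweeper apply to the prize and the beneficiaries to their schools. Let each resident split between her own school and its decoy or lure, in the amounts that make up her mass in the table.

Then spare schools, lower schools, decoys, upper schools and lures have prices $1$, $G/8$, $QG$, $G/32$ and $G/2$, respectively. Every school that a resident values has score 1 for her, and the prize has score at least $n^2$ for the sweeper. So this is an equilibrium.

A resident's utility is the reciprocal of her total weight. Lower residents thus contribute at most 2 to welfare, and upper residents at most 1. The sweeper contributes at most 1 and the beneficiaries 32. Hence $\mathrm{SW}^{(\mathrm H)}\le36$.

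Now fix any equilibrium of the policy. At numbers up to $n_0$, a lure is free with probability at least $1-\frac{17G}{32}\cdot\frac{1.1}G>0.4$, whatever the signals. Its score then exceeds $G/8$. So upper residents apply to their lures under every signal that is not a tip.

**Step 2: Sweepers take the decoys of schools outside $\omega$.** The signal $\omega$ is always sent to number 1, and $\bot$ is always sent to number 2. At both numbers the prize is free with probability at least $\delta\ge1/n$. So under these signals its score is at least $n$, and the sweeper applies to it.

Given $\bot$, a student has a number at most $m+1$ with probability at least $1/2$. At such numbers each decoy is free with probability at least $1-mp\ge1/2$. So under $\bot$ every lower resident applies to her decoy.

We claim that when number $m+1+j$ is revealed, the sweeper applies to $d_j$ and each lower resident $i\ge j$ applies to $d_i$. Assume this for all smaller $j$.

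For $i\ge j$, decoy $d_i$ then receives flow exactly $p$ at numbers $2,\dots,m+j$, and at most $p$ at number 1. Its admission probability lies in $[(1-p)\beta,\beta]$, where $\beta=(1-p)^{m+j-1}$, and exceeds $1/2$. So resident $i$ applies to it. Since $2p<1/m$, the sweeper strictly prefers $d_j$ to each $d_i$ with $i>j$, and $d_j$ has score greater than $1/2$.

For $i<j$, school $i$ lies in $\omega$ with conditional probability at most $1/(G-1)$. If it does not, $d_i$ has received flow at least $1-\delta$ at number $m+1+i$. So $d_i$ has score at most $2(\delta+\frac1{G-1})<1/2$. The prize has score at most $n^3\delta^m<1/2$. This proves the claim.

**Step 3: Residents take the lower schools outside $\omega$.** Condition on the signal $\omega$. A school that receives flow at most $p$ at every number up to $n_0$ has admission probability at least
$$\frac{(1-p)^{2m+1}\big(1-(1-p)^T\big)}{p(T+1)}\ge\frac1{4Q}.$$
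This applies to every lower school. By Step 2, it also applies to $d_j$ for $j\in\omega$.

- If $j\in\omega$, then $d_j$ has score at least $G/4$ for resident $j$. She does not apply to $j$.
- If $j\notin\omega$, then $d_j$ has score at most $QG(\delta+1/T)\le G/(250Q)$, while $j$ has score at least $G/(32Q)>1$. She applies to $j$.

Hence a lower school outside $\omega$ is free after number $n_0$ with probability at most $(1-p)^T\le1/n$.

**Step 4: Almost all tips are reliable.** Under a tip $i\ne j$, school $j$ lies in $\omega$ with probability at most $1/G$. Its score for resident $j$ is then at most $\frac G8(\frac1G+\frac1n)\le\frac14$. Some spare school has score at least $1-2\delta$, since the spare schools receive total flow at most $\delta n$. So only upper residents can apply to $j$ under such a tip.

Write $q_{ij}$ for the flow to lower school $j$ under tip $i$, and set
$$e_j=\frac nm\sum_{i\ne j}q_{ij}.$$
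Upper residents have total mass at most $G^2$, so $\sum_je_j\le G^2$. Call $j$ *reliable* if $e_j\le1/4$. At most $4G^2$ lower schools are unreliable.

Consider a student whose tip is a reliable school $j$, so that $j\in\omega$. Any other tipped student holds tip $j$ with probability $1/(8G^2)$, and any given other tip with probability at most $1/m$. By Step 3, nobody applies to $j$ under the signal $\omega$. The expected number of applications to $j$ from smaller numbers is therefore at most
$$(2m+1)p+\frac{np+G^2}{8G^2}+e_j\le\frac12.$$
For an upper resident with this tip, $j$ has score at least $G/16>G/32$. She does not apply to her upper school.

**Step 5: Welfare.** Each tip is uniform on $[m]$. The expected number of applications to an upper school from its residents is thus at most
$$\frac{17G}{32}\cdot\frac{4G^2}m=\frac{17}{64}.$$
A beneficiary of that school is present, and applies to it, with probability at least $1-1/e$. So each upper school is matched to a beneficiary with probability at least $1-\frac1e-\frac{17}{64}>\frac13$.

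Hence $\mathrm{SW}\ge G/3$, and by Step 1,
$$\frac{\mathrm{SW}}{\mathrm{SW}^{(\mathrm H)}}\ge\frac G{108}=\Omega\Big(\frac{n^{1/4}}{\ln^{3/4}n}\Big).\qquad∎$$
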